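# Approximate Controllability of Delayed Fractional Stochastic Diffusion Systems with Unbounded Odd Analytic Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study impulsive time-fractional diffusion systems of order $q\in(1/2,1)$ on a bounded domain, with infinite delay, driven by a Wiener process and a fractional Brownian motion with Hurst parameter $H\in(1/2,1)$. The drift contains an instantaneous nonlinearity and a nonlinear memory with exponential kernel. Both nonlinearities are odd and extend holomorphically to a sector with at most linear growth. They may be unbounded, and their Lipschitz constants are arbitrary. The remaining drift and the noise coefficients are bounded and Lipschitz. We prove that one adapted control, acting on any nonempty open set, steers the system approximately in mean square to any square integrable target. For this class of nonlinearities, the deterministic case is a fractional counterpart of the theorem of Fabre, Puel and Zuazua. The proof constructs exponentially large oscillations that leave almost no memory, and along which the nonlinearity averages to a time-invariant linear term.

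## 1. Introduction

Equations with a Caputo derivative in time model diffusion in media with memory. Random forcing with long-range dependence is commonly described by a fractional Brownian motion (fBm), and interruptions of finite duration by non-instantaneous impulses. Hakkar, Dhayal, Debbouche and Torres [1] combined these features with an infinite delay.

Approximate controllability is the natural control objective for such equations. It holds for linear fractional diffusion with a localized control [2], while null controllability fails [3,4].

The usual semilinear theory assumes uniformly bounded nonlinear terms, as in [5] and in the controllability proof of [1]. This already excludes the linear delay terms in the example of [1]. Another approach imposes a condition on the range of the control operator [6].

For the classical heat equation, Fabre, Puel and Zuazua [7] treated every globally Lipschitz nonlinearity with a localized control. Their proof needs unique continuation for bounded time-dependent potentials and arbitrary terminal data. The fractional unique continuation theorems of [8,9] concern time-independent or smooth coefficients, and do not supply this property. To our knowledge, no counterpart of [7] has been proved for a localized control and a nonlinearity that departs from a linear function at a power rate. Our aim is to obtain one for odd analytic nonlinearities, in the presence of delay, noise and impulses.

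Let $\mathcal O\subset\mathbb R^d$ be bounded, open and connected, and let $\omega\subset\mathcal O$ be open and nonempty. We consider
$$
\begin{cases}
{}^cD_t^qz=\Delta z+g_0(z(t))+\displaystyle\int_{-\infty}^te^{-\gamma(t-e)}g_1(z(e))\,de+\mathcal F(t,z_t)+\mathbf 1_\omega u(t)\\[2mm]
\qquad\qquad+\,\mathcal G(t,z_t)\dfrac{d\mathcal W}{dt}+\sigma(t)\dfrac{d\mathcal B^H}{dt},\qquad t\in\bigcup_{i=0}^m(s_i,t_{i+1}],\\[2mm]
z(t)=\mathcal K_i(t,z_t),\qquad t\in(t_i,s_i],\quad i=1,\dots,m,\\
z_0=\phi\in\mathcal D_h.
\end{cases}\tag{1}
$$
Here $1/2<q<1$, $\gamma>0$, $0=s_0<t_1<s_1<\dots<s_m<t_{m+1}=T$, and $z_t(\theta)=z(t+\theta)$ for $\theta\le0$. The operator $\Delta$ is the Dirichlet Laplacian, and $g_0,g_1$ act pointwise in space. As in [1], the Caputo derivative restarts at each $s_i$.

Our main result, Theorem 4, states that (1) is approximately controllable by adapted controls. It assumes that $g_0,g_1$ are odd and holomorphic with linear growth in a sector, that $\mathcal F,\mathcal G,\sigma$ are bounded, and the usual Lipschitz conditions. Admissible nonlinearities include all multiples of $y(1+y^2)^{-1/4}$, $y/\log(2+y^2)$ and $y\sin\log(1+y^2)$.

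The proof follows the idea of Coron's return method [10], which was used with compactly supported parabolic trajectories in [11]. Our trajectory acts as a dither signal [12]: it is so large and fast that the nonlinearity is seen only through an averaged slope. The difficulty is that a fractional equation remembers this trajectory, so errors must be exponentially small relative to its size. Oddness removes the zeroth harmonic. Analyticity gives the required accuracy, as in averaging theory [13].

Section 2 collects preliminaries. Section 3 establishes solvability and constructs the oscillating trajectories. Section 4 proves approximate controllability. Section 5 gives an example, and Section 6 concludes.

## 2. Preliminaries

Put $\mathcal Z=L^2(\mathcal O)$. Let $\mathcal W$ be a $Q_1$-Wiener process and $\mathcal B^H$ a $Q_2$-fBm with $H\in(1/2,1)$, where $Q_1,Q_2$ have finite trace. The processes $\mathcal W,\mathcal B^H,\phi$ are independent and generate the completed filtration $(\mathfrak F_t)$. We write $\mathcal L_2^j$ for the $Q_j$-Hilbert–Schmidt operators into $\mathcal Z$. For deterministic $\Upsilon$ and $0\le t'\le t\le T$, we have (see [1, Lemma 1])
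$$
\mathbb E\Big\|\int_{t'}^t\Upsilon\,d\mathcal B^H\Big\|^2\le2HT^{2H-1}\int_{t'}^t\|\Upsilon(e)\|_{\mathcal L_2^2}^2\,de.\tag{2}
$$
Let $h>0$ be continuous with $\varpi=\int_{-\infty}^0h<\infty$. The phase space $\mathcal D_h$ consists of the measurable random histories with
$$
\|\phi\|_{\mathcal D_h}=\int_{-\infty}^0h(e)\sup_{e\le\theta\le0}\big(\mathbb E\|\phi(\theta)\|^2\big)^{1/2}de<\infty .
$$

Set $\mathcal T_q(t)=E_{q,1}(t^q\Delta)$ and $\mathcal S_q(t)=t^{q-1}E_{q,q}(t^q\Delta)$. The bound $|E_{q,q}(-x)|\le C/(1+x)$ for $x\ge0$ shows that $\mathcal S_q(t)$ is compact and $\|\mathcal S_q(t)\|\le Ct^{q-1}$. This last function is square integrable on $(0,T)$.

Let $k_0$ be the Dirac mass at zero and $k_1(t)=e^{-\gamma t}$. Their Laplace transforms are $\hat k_0=1$ and $\hat k_1(\lambda)=(\lambda+\gamma)^{-1}$. With $*$ denoting convolution on $(0,t)$, define
$$
\mathcal N(y)=k_0*g_0(y)+k_1*g_1(y),\qquad\qquad y=\xi+\mathcal S_q*(\mathcal N(y)+u).\tag{3}
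$$

**Lemma 1.** *The map $u\mapsto\mathcal S_q*u$ is compact from $L^2(0,T;\mathcal Z)$ to $C([0,T];\mathcal Z)$. If $g_0,g_1$ are Lipschitz, then (3) has a unique continuous solution for each continuous $\xi$ and each $u\in L^2(0,T;\mathcal Z)$. Two solutions with the same $u$ satisfy*
$$
\|y(t)-y'(t)\|^2\le2\|\xi(t)-\xi'(t)\|^2+C\int_0^t\|y-y'\|^2de,\tag{4}
$$
*where $C$ is independent of $u$ and stays bounded as $T$ decreases.*

*Proof.* The spectral truncations of $\mathcal S_q$ converge in $L^2(0,T;L(\mathcal Z))$, and each defines a compact map by Ascoli's theorem. The Cauchy–Schwarz inequality gives (4), and Picard iteration gives the solution. ∎

**Lemma 2** (Phragmén; see [14]). *If the Laplace transform of $f$ converges absolutely for large $\lambda$ and $\limsup_{\lambda\to+\infty}\lambda^{-1}\log|\hat f(\lambda)|\le-T$, then $f=0$ a.e. on $(0,T)$.*

Fix $p$ whose Fourier transform $\hat p\in C_c^\infty(-2,2)$ is real, even and equal to $1$ on $[-1,1]$. For $K\ge1$, put $P(x)=Kp(Kx)e^{-Kx^2}$.

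**Lemma 3.** *(i) For $|y|\le1$, $\int_{\mathbb R}|P(x+iy)|e^{|x|}dx\le Ce^{3K|y|}$.*

*(ii) If $\eta\le1$ and $F$ is holomorphic with $|F|\le1$ on $|\operatorname{Im}x|<\eta/2$, then $\big|\int_{\mathbb R}P(y)F(x-y)\,dy-F(x)\big|\le C_\eta e^{-K\eta/8}$ for real $x$.*

*Proof.* Part (i) follows from $|p(x+iy)|\le Ce^{2|y|}/(1+x^2)$. For (ii), put $F_x(y)=e^{-Ky^2}F(x-y)$. Shifting the contour by $\eta/4$ bounds its Fourier transform by $Ce^{K\eta^2/16-\eta|\xi|/4}$. The difference to be estimated is $\frac1{2\pi}\int(\hat p(\xi/K)-1)\hat F_x(\xi)\,d\xi$, and only $|\xi|\ge K$ contributes. ∎

## 3. Solvability Results

We work under the following hypotheses.

**Hypothesis (H1).** The functions $g_0,g_1:\mathbb R\to\mathbb R$ are odd. Their restrictions to $(0,\infty)$ extend holomorphically to a sector $|\arg y|<2\theta_0$, in which $|g_l(y)|\le C|y|$. Moreover, $e^{\gamma\theta}\le Ch(\theta)$ for $\theta\le0$.

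**Hypothesis (H2).** The maps $\mathcal F,\mathcal G,\mathcal K_i$ are Lipschitz from $\mathcal D_h$ to $L^2(\Omega)$, uniformly in $t$. The Lipschitz constants of the $\mathcal K_i$ are less than $1/\varpi$. Along adapted, piecewise mean-square continuous processes with history $\phi$, these maps produce processes of the same kind.

**Hypothesis (H3).** The function $\sigma$ is deterministic and measurable, and $\|\mathcal F\|+\|\mathcal G\|_{\mathcal L_2^1}+\|\sigma\|_{\mathcal L_2^2}\le C$.

By Cauchy's estimates, (H1) implies that $g_l$ is Lipschitz on $\mathbb R$ and
$$
|g_l'(y)|+|y\,g_l''(y)|\le C\qquad(|\arg y|\le\theta_0).\tag{5}
$$

**Definition 1.** Let $u\in L^2(\Omega\times(0,T);\mathcal Z)$ be adapted. An adapted, piecewise mean-square continuous process $z$ is a *mild solution* of (1) if it satisfies the last two lines of (1) and, on each $(s_i,t_{i+1}]$,
$$
z(t)=\mathcal T_q(t-s_i)z(s_i)+\int_{s_i}^t\mathcal S_q(t-e)\big[\mathfrak f(e)\,de+\mathcal G(e,z_e)\,d\mathcal W(e)+\sigma(e)\,d\mathcal B^H(e)\big].
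$$
Here $\mathfrak f$ is the sum of the drift terms of (1) other than $\Delta z$.

**Theorem 1.** *Under (H1)–(H3), system (1) has a unique mild solution for each adapted control.*

*Proof.* We solve on successive intervals. For two processes with the same initial history, $\|z_t-z_t'\|_{\mathcal D_h}^2\le\varpi^2d(t)$, where $d(t)=\sup_{0\le e\le t}\mathbb E\|z(e)-z'(e)\|^2$. Hence the impulse equation is a contraction. On the other intervals, (2) and the Itô isometry show that the mild equation defines a map. The mean-square difference of two images is at most $C\int_0^t(t-e)^{2q-2}d(e)\,de$. This map is therefore a contraction in an exponentially weighted norm. ∎

We now construct the trajectories on which the control argument rests. Let $B_{r_0}\subset B_R$ be concentric balls with $0<r_0<R$. Write $r$ for the distance to their center and $\mathcal C=\{r_0<r<R\}$.

**Theorem 2.** *Assume (H1). There are real functions $Y_n\in C_c^\infty((0,T)\times B_R)$ and bounded radial functions $V_0,V_1$, independent of time, such that:*

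*(a) ${}^cD_t^qY_n-\Delta Y_n-\mathcal N(Y_n)\to0$ uniformly on $(0,T)\times\mathcal C$;*

*(b) $g_l(Y_n+w)-g_l(Y_n)\rightharpoonup V_lw$ weakly in $L^2((0,T)\times\mathcal C)$, for every $w$ in this space and $l=0,1$.*

*Proof.* We divide the argument into six steps.

**Step 1. Parameters.** Fix a real $T$-periodic trigonometric polynomial $\beta$ with $\beta(0)=0$ and $\max\beta<R$. For large $\kappa$, put
$$
\Lambda=\kappa^{2/q},\quad\epsilon=\frac{\kappa^2}{\Lambda},\quad\delta=\frac{\log\log\kappa}{\kappa},\quad N=\Big\lceil\frac{\kappa}{\sqrt{\log\kappa}}\Big\rceil,\quad M=R+1,\quad a+ib=e^{i\pi q/4}.
$$
Constants may depend on $\beta$, but not on $\kappa$ or on the indices $j,n$. Since $q<1$, $\epsilon$ is a negative power of $\kappa$. Thus
$$
e^{C\kappa}(C\epsilon)^N\to0\quad\text{for every }C.\tag{6}
$$
Steps 2–5 produce $Y\in C_c^\infty((0,T)\times B_R)$ that satisfies (a) as $\kappa\to\infty$ and, uniformly on $\{r_0<r<\beta(t)\}$,
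$$
Y=r^{-\nu}e^{a\kappa(\beta(t)-r)}\big(\sin(\Lambda t-b\kappa r)+o(1)\big),\qquad\nu=(d-1)/2.\tag{7}
$$
For radial $Y=r^{-\nu}y$, the equation becomes
$$
{}^cD_t^qy-y_{rr}=\sum_lk_l*f_l(r,y),\tag{8}
$$
with $f_0=r^\nu g_0(r^{-\nu}y)-\nu(\nu-1)r^{-2}y$ and $f_1=r^\nu g_1(r^{-\nu}y)$.

We also use the scaled variables $\tau=\kappa t$ and $X=\kappa r$. For odd $j$, set
$$
D_j=\frac{\partial_t}{|j|\Lambda}=\frac{\epsilon\,\partial_\tau}{\kappa|j|},\qquad\lambda_j(\zeta)=|j|\Lambda(\zeta+i\operatorname{sgn}j),\qquad\mu_j=\kappa^{-1}\lambda_j^{q/2}.
$$
Then $\mu_j=|j|^{q/2}(\zeta+i\operatorname{sgn}j)^{q/2}$ and $\mu_1(0)=a+ib$. Choose $\rho<1/2$ and $c_1>0$ such that, for $|\zeta|\le\rho$,
$$
\operatorname{Re}\mu_{\pm1}\ge2c_1,\qquad\operatorname{Re}\mu_j\ge a+2c_1|j|^{q/2}\quad(|j|\ge3).\tag{9}
$$
For a function $\mathsf m$ holomorphic on this disc, write $\mathsf m[D_j]=\sum_{n<N}\mathsf m^{(n)}(0)D_j^n/n!$.

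**Step 2. The leading wave and a complex domain.** Let $X_-=\kappa r_0/2$, $X_+=\kappa(R+r_0/2)$ and $M'=2M/r_0$. Denote by $[x]$ the point of $[X_-,X_+]$ nearest to $x$. For $|\operatorname{Im}X|<1/M'$, define
$$
\tilde X=X_-+\frac1{M'}\log\frac{1+e^{M'(X-X_-)}}{1+e^{M'(X-X_+)}},\qquad\tilde r=\tilde X/\kappa .
$$
Direct inspection gives
$$
\operatorname{Re}\tilde X\in[X_-,X_+],\quad|\operatorname{Re}\tilde X-[\operatorname{Re}X]|\le1,\quad|\operatorname{Im}\tilde X|\le|\operatorname{Im}X|,\quad|\tilde X'|\le2 .
$$
For real $r\in[r_0,R]$, we also have $|\tilde X-X|\le2e^{-M\kappa}$.

Define $Z$ and $\mathsf n$ by
$$
Z=(e^{-\mu_1X})[D_1]\,e^{a\kappa\beta(t)}=e^{a\kappa\beta(t)-(a+ib)X}\,\mathsf n(t,r).
$$
For $|\operatorname{Im}t|\le1$ and bounded complex $r$, we claim that $\mathsf n=1+O(\epsilon)$. Indeed, Cauchy's estimate on $|\zeta|=n/\kappa$ bounds the $n$th Taylor coefficient of $e^{-(\mu_1-\mu_1(0))\kappa r}$ by $(C\kappa/n)^n$. Also, $|D_1^ne^{a\kappa\beta}|\le Cn!(\epsilon/\kappa)^n|e^{a\kappa\beta}|$. Summing over $n\ge1$ proves the claim.

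Write $\log\mathsf n(t,\tilde r)=\ell_1+i\ell_2$, where $\ell_1,\ell_2$ are holomorphic and real for real arguments. They are $O(\epsilon)$, and Cauchy's estimate in $(t,r)$ shows that their gradients in $(\tau,X)$ are $O(\epsilon/\kappa)$. In particular,
$$
|\operatorname{Im}\ell_2|+|\nabla\ell_2|=o(\delta)\tag{10}
$$
for bounded $\operatorname{Im}\tau$ and $|\operatorname{Im}X|<1/M'$. Put
$$
A=e^{a(\kappa\beta(t)-X)+\ell_1},\qquad\psi_0=-bX+\ell_2 .
$$

Fix $\eta\le1/(2M')$ so small that $|\arg(\tilde r^{-\nu}A)|<\theta_0/2$ when $|\operatorname{Im}\tau|,|\operatorname{Im}X|<2\eta$. Set $K=8M\kappa/\eta$. Fix $c\in(0,1)$ with $cX_+/\kappa\le\eta/4$ and $3cK/\kappa\le\min\{1,c_1\}$. Define
$$
\mathbb D(\alpha,\alpha')=\big\{|\operatorname{Im}\tau|<2\eta-c[\operatorname{Re}X]/\kappa-\alpha,\ \ |\operatorname{Im}X|<\eta-\alpha'\big\},\qquad\mathbb D=\mathbb D(0,0).
$$
The slow narrowing of this domain will compensate for a resonance in the first harmonic.

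Let $\Pi$ be convolution over $\mathbb R^2$ with $P(\tau)P(X)$. For holomorphic $F$ and $0\le\alpha,\alpha'\le\eta/2$,
$$
\sup_{\mathbb D}|\Pi F|\le Ce^{3K(\alpha+\alpha')}\sup_{\mathbb D(\alpha,\alpha')}|F|.\tag{11}
$$
To see this, move the line of integration in $X'$ to within $\alpha'$ of $\operatorname{Im}X$. For each $X'$, move the line in $\tau'$ to within $\alpha+c|\operatorname{Re}(X-X')|/\kappa$ of $\operatorname{Im}\tau$. Then apply Lemma 3(i) twice.

**Step 3. An equation for the profile.** Let $E$ be the complex Hilbert space of functions $\sum_{j\text{ odd}}W_je^{ij\theta}$ with $\sum j^4|W_j|^2<\infty$. It embeds in $C^1$. Consider holomorphic maps $W:\mathbb D\to E$ with $\sup\|W\|_E<c_0\delta$, where $c_0$ is a small constant. Define
$$
\vartheta=\arcsin\big(W|_{\theta=0}\big),\qquad\psi=\psi_0+\vartheta,\qquad U(\theta)=\sin(\theta-\vartheta)+W(\theta).
$$
The choice of $\vartheta$ gives $U(0)=U(\pi)=0$. Hence $U(\theta)/\sin\theta=1+O(\delta)$, and $\tilde r^{-\nu}AU(\theta)$ lies in the sector of (5) for $0<\theta<\pi$. On that interval put
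$$
G^l(\theta)=A^{-1}f_l(\tilde r,AU(\theta)),
$$
and extend it by $G^l(\theta+\pi)=-G^l(\theta)$. For real data, this formula remains valid for every $\theta$, because $g_l$ is odd.

The Fourier coefficients $G_j^l$ are holomorphic on $\mathbb D$ and vanish for even $j$. By (5),
$$
|\partial_\theta G^l|\le C,\qquad|\partial_\theta^2G^l|\le C/\sin\theta+C|U''|\qquad(0<\theta<\pi).
$$
Integrate by parts once on $(0,\pi)$, and once more on $(1/|j|,\pi-1/|j|)$. This gives
$$
|G_j^l|\le C\varsigma_j,\qquad\varsigma_j:=j^{-2}\log(2|j|).
$$

Next put
$$
u_j^l=Ae^{ij\psi}G_j^l,\qquad\Gamma_j^l(\xi,\zeta)=\hat k_l(\lambda_j(\zeta))\,\frac{e^{-\mu_j(\zeta)\xi}}{2\kappa^2\mu_j(\zeta)},
$$
$$
w_j=\sum_l\Big(\int_{X_*}^X\Gamma_j^l(X-X',\cdot)[D_j]\,u_j^l(\tau,X')\,dX'+\int_X^{+\infty}\Gamma_j^l(X'-X,\cdot)[D_j]\,u_j^l(\tau,X')\,dX'\Big).\tag{12}
$$
Here $X_*=-\infty$ for $|j|\ge3$, and $X_*=X_-$ for $j=\pm1$. Infinite paths are horizontal, and the integrals converge by (9). Finally, set
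$$
\Phi_j=A^{-1}e^{-ij\psi}w_j,\qquad\Psi(W)=\sum_{j\text{ odd}}\Pi\big[\Phi_j(\tau,\tilde X)\big]e^{ij\theta}.
$$

**Step 4. The map $\Psi$ has a real fixed point.** Take $j>0$; negative $j$ are symmetric. Let $\operatorname{Re}X\in[X_-,X_+]$. We estimate the contribution of each power $D_j^n$ to $\Phi_j$.

*All integrals in (12), except the first one for $j=1$.* Deform the path to $X'=X-iv\pm\xi$, where either $\xi=0$ and $0\le v\le\delta$, or $\xi>0$ and $v=\delta$. For fixed $(v,\xi)$, let
$$
(\tau,X)\in\mathbb D(\alpha,2\delta),\qquad\alpha=(n+1+c\min\{\xi,X_+\})/\kappa .
$$
We have $|\vartheta|\le Cc_0\delta$. On the vertical part of the path, Cauchy's estimate gives $|\partial_X\vartheta|\le Cc_0$. Together with (10), for small $c_0$ this yields
$$
\operatorname{Im}\psi(\tau,X')-\operatorname{Im}\psi(\tau,X)\ge bv/2 .
$$
On $\mathbb D(1/\kappa,0)$ we have $|\partial_\tau\psi|\le\kappa$. Cauchy's estimate in $\tau$, with radius $n/(\kappa j)$, therefore gives
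$$
|D_j^nu_j^l|\le C(C\epsilon)^n\varsigma_j|Ae^{ij\psi}|\quad\text{at }(\tau,X').
$$
The $n$th Taylor coefficient of the kernel is at most
$$
C\kappa^{-2}j^{-q/2}\rho^{-n}\exp\Big(-\xi\min_{|\zeta|\le\rho}\operatorname{Re}\mu_j+2j^{q/2}v\Big).
$$
Also, $|A(\tau,X')/A(\tau,X)|\le Ce^{\mp a\xi}$. By (9), the integrand of $\Phi_j$ is thus bounded by
$$
C\kappa^{-2}j^{-q/2}\varsigma_j(C\epsilon)^n\exp\big(-2c_1j^{q/2}\xi-jbv/4\big).\tag{13}
$$

Replacing $X$ by $\tilde X$ increases $\alpha$ by at most $1/\kappa$. By (11), applying $\Pi$ to the integrand multiplies (13) by at most $(\log\kappa)^Ce^{Cn}e^{c_1\xi}$. Integrating along the path and summing over $n$, we obtain a contribution to $\Psi(W)_j$ of size at most
$$
C\kappa^{-2}(\log\kappa)^Cj^{-q}\varsigma_j .
$$

*The first integral for $j=1$.* Integrate along the segment from $X_-$ to $X$, and put $\xi=\operatorname{Re}(X-X')\ge0$. Let $(\tau,X)\in\mathbb D(n/\kappa,0)$. At $X'$, the domain $\mathbb D$ contains the disc about $\tau$ of radius $(n+c\xi)/\kappa$. Therefore
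$$
|D_1^nu_1^l(\tau,X')|\le C\,n!\,\epsilon^n(n+c\xi)^{-n}|A(\tau,X')|.
$$
Cauchy's estimate on $|\zeta|=\rho n/(n+\xi+1)$ bounds the $n$th coefficient of the kernel by $C\kappa^{-2}e^{-a\xi}(C(n+\xi)/n)^n$. For $n=0$, the powers are read as $1$. The product is at most $C\kappa^{-2}(C\epsilon)^n|A(\tau,X)|$.

The segment has length $O(\kappa)$, and $|e^{-i\psi}|\le C$. This time (11) costs only $Ce^{Cn}$. The total contribution is therefore $O(1/\kappa)$.

Since $q>1/2$, the series $\sum j^4(|j|^{-q}\varsigma_j)^2$ converges. Hence
$$
\sup_{\mathbb D}\|\Psi(W)\|_E\le C/\kappa=o(\delta).
$$
The map $\Psi$ is holomorphic along complex lines in $W$. By Cauchy's estimate, it is a contraction of the closed ball of radius $c_0\delta/2$. It preserves maps that are real for real arguments, so it has a real fixed point $W$. We use this $W$ from now on.

Omitting $\Pi$ in the preceding estimates also gives
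$$
|\Phi_j|\le C|j|^{-q}\varsigma_j\quad\text{on }\mathbb D(\eta/2,\eta/2)\cap\{X_-\le\operatorname{Re}X\le X_+\}.\tag{14}
$$

**Step 5. Verification of the equation.** Now let $t$ be real and $r\in[r_0,R]$, so that $0<A\le Ce^{\kappa R}$. Put $J=\lceil e^{2M\kappa}\rceil$, $\Theta=\Lambda t+\psi$, and
$$
y_J=\operatorname{Im}(e^{i\Lambda t}Z)+\sum_{|j|\le J}e^{ij\Lambda t}w_j .
$$
The fixed point equation, Lemma 3(ii) and (14) give $|W_j-\Phi_j|\le Ce^{-M\kappa}\varsigma_j$. Moreover, $Z=Ae^{i\psi_0}+O(Ae^{-M\kappa})$ and $\sum_{|j|>J}\varsigma_j\le Ce^{-M\kappa}$. Consequently,
$$
y_J=AU(\Theta)+O(Ae^{-M\kappa}),\qquad\sum_{|j|\le J}e^{ij\Lambda t}u_j^l=f_l(r,y_J)+O(Ae^{-M\kappa}).\tag{15}
$$
Both errors are $O(e^{-\kappa})$.

Since $|\nabla\psi|\le C$ on $\mathbb D(\eta/2,\eta/2)$, Cauchy's estimates with radius $\eta/(4|j|)$ give, for $n\le2N$,
$$
|D_j^nu_j^l|+|j|^q|D_j^nw_j|\le C(C\epsilon)^n\varsigma_jA,\qquad|\partial_Xw_j|\le C|j|^{1-q}\varsigma_jA .\tag{16}
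$$
The bound for $u_j^l$ holds for all real $X$. The function $Z$ obeys the same bounds as $w_1$.

Call an error *negligible* if it is $O(|j|^Ce^{C\kappa}(C\epsilon)^N)$. By (6), the sum of such errors over $|j|\le J$ tends to zero.

We have $\partial_\xi^2\Gamma_j^l=\mu_j^2\Gamma_j^l$ and $2\kappa^2\partial_\xi\Gamma_j^l(0,\cdot)=-\hat k_l(\lambda_j)$. The operator $\mu_j^2[D_j]\Gamma_j^l[D_j]-(\mu_j^2\Gamma_j^l)[D_j]$ contains only powers $D_j^n$ with $N\le n<2N$. Differentiating (12) and using (16), we find, up to a negligible error,
$$
\kappa^2\big(\mu_j^2[D_j]-\partial_X^2\big)w_j=\sum_l\hat k_l(\lambda_j)[D_j]\,u_j^l .\tag{17}
$$
The same argument gives (17) for $Z$, with $j=1$ and right-hand side zero.

It remains to pass to the true nonlocal operators. For $v\in C_c^\infty(0,T)$,
$$
{}^cD_t^q(e^{ij\Lambda t}v)=e^{ij\Lambda t}\mathsf m(D_j)v,
$$
where $\mathsf m(D_j)$ is the Fourier multiplier with symbol $\mathsf m=\lambda_j^q=\kappa^2\mu_j^2$. Convolution with $k_l$ corresponds in the same way to $\mathsf m=\hat k_l(\lambda_j)$. On the whole imaginary axis, each symbol differs from its Taylor polynomial by at most $C|j|\Lambda(2|\zeta|/\rho)^N$. For $|\zeta|\le\rho/2$ this follows from Cauchy's estimate, and otherwise by bounding the two terms separately. Hence
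$$
\|\mathsf m(D_j)v-\mathsf m[D_j]v\|_\infty\le C|j|\Lambda(2/\rho)^N\|D_j^Nv\|_{H^1(\mathbb R)}.\tag{18}
$$

Choose a Gevrey cutoff $\chi\in C_c^\infty(0,T)$ with $|\chi^{(n)}|\le C^{n+1}n^{2n}$, equal to $1$ near $\{t\in[0,T]:\beta(t)\ge r_0/2\}$. Then $|D_j^n\chi|\le C(C\epsilon)^n$ for $n\le N+1$. By (16), the error (18) is negligible for $v=\chi w_j$, $\chi u_j^l$ and $\chi Z$.

The commutators of $\chi$ with the differential operators in (17) are supported where $A\le Ce^{-a\kappa r_0/2}$. By (16), they are $O(\kappa^2\varsigma_je^{-a\kappa r_0/2})$. Summing over $j$ and using (15), we conclude that $\chi y_J$ solves (8) on $(0,T)\times[r_0,R]$ up to a uniform error $o(1)$. Here we also used $f_l(r,0)=0$ and the smallness of $y_J$ where $\chi\ne1$.

Finally, take $\chi_1\in C_c^\infty(3r_0/4,R)$ equal to $1$ on $[r_0,R']$, where $\max\{r_0,\max\beta\}<R'<R$. By (16), both $y_J$ and $\partial_ry_J$ are exponentially small for $R'\le r\le R$. Thus $Y=r^{-\nu}\chi(t)\chi_1(r)y_J$ satisfies (a), and (7) follows from (15).

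**Step 6. Averaging.** By (5), the functions $\mathsf g_l(v)=g_l'(e^v)$ are bounded and Lipschitz. Fix a sequence $\kappa\to\infty$, independent of $\beta$, along which $\mathsf g_l(a\kappa\,\cdot)$ converges weak-\* in $L^\infty(\mathbb R)$ to some $\mathsf g_l^\infty$, for $l=0,1$.

On $\{r_0<r<\beta(t)\}$, formula (7) shows that $|Y|\to\infty$ in measure. Since $g_l'$ is even, it also shows that
$$
g_l'(Y)-\mathsf g_l\big(a\kappa(\beta(t)-r)+\log(r^{-\nu}|\sin(\Lambda t-b\kappa r)|)\big)\to0
$$
in measure. During one time period $\pi/\Lambda$, the function $\kappa\beta(t)$ changes by $o(1)$. Therefore $g_l'(Y)$ has the same weak limit as
$$
\frac1\pi\int_0^\pi\mathsf g_l\big(a\kappa(\beta(t)-r)+\log(r^{-\nu}\sin\theta)\big)\,d\theta .
$$
For fixed $t$ and $\theta$, a change of variable in $r$ identifies this limit as $\mathsf g_l^\infty(\beta(t)-r)$.

Now take $\beta_n(t)=(R-1/n)(1-\cos^{2n}(\pi t/T))$, which tends to $R$ on $(0,T)$, and put $V_l(r)=\mathsf g_l^\infty(R-r)$. Translations are continuous in $L^1_{\rm loc}$, and the weak-\* topology is metrizable on bounded sets. A diagonal choice of $\kappa$ therefore gives $Y_n$ satisfying (a), with $|Y_n|\to\infty$ in measure and $g_l'(Y_n)\rightharpoonup V_l$ on $(0,T)\times\mathcal C$. By (5),
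$$
|g_l(Y_n+w)-g_l(Y_n)-g_l'(Y_n)w|\le C|w|\min\{1,|w|/|Y_n|\}.
$$
Dominated convergence proves (b). ∎

## 4. Approximate Controllability

**Definition 2.** System (1) is *approximately controllable* on $[0,T]$ if, for every $\phi$, the terminal states $z(T)$ produced by adapted controls are dense in $L^2(\Omega,\mathfrak F_T;\mathcal Z)$.

We first treat the averaged linear equation. Suppose $B_R\subset\mathcal O$, extend $V_0,V_1$ by zero outside $\mathcal C$, and put $Lv=V_0v+k_1*(V_1v)$. The next lemma rests on local unique continuation. Its proof adapts the Laplace transform argument of Li, Liu and Yamamoto [8] to the memory term.

**Lemma 4.** *Let $f\in L^2((0,T)\times\mathcal O)$ vanish outside $\mathcal C$, and let $\varepsilon>0$. There is $u\in L^2((0,T)\times B_{r_0})$ such that the solution of $v=\mathcal S_q*(Lv+f+u)$ satisfies*
$$
\|v(T)\|+\|v\|_{L^2((0,T)\times(\mathcal O\setminus B_R))}<\varepsilon .
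$$

*Proof.* The Neumann series gives $v=\mathcal S_L*(f+u)$, with $\|\mathcal S_L(t)\|\le Ct^{q-1}e^{Ct}$ and
$$
\hat{\mathcal S}_L(\lambda)=\big(\lambda^q-\Delta-V_0-V_1/(\lambda+\gamma)\big)^{-1}.
$$
In particular, $\mathcal S_L(t)$ is self-adjoint.

Let $\varphi_T\in\mathcal Z$ and $\varphi_1\in L^2((0,T)\times(\mathcal O\setminus B_R))$ annihilate the responses to all controls $u$. Extend $\varphi_1$ by zero. Then
$$
\varphi(t)=\mathcal S_L(t)\varphi_T+\int_0^t\mathcal S_L(t-e)\varphi_1(T-e)\,de
$$
vanishes on $(0,T)\times B_{r_0}$. It suffices to prove that $\varphi=0$ on $(0,T)\times B_R$. Indeed, the pair then annihilates the response to $f$, and the Hahn–Banach theorem applies.

For large real $\lambda$, we have $\|\hat\varphi\|\le C$, $\|\hat\varphi\|_{L^2(B_{r_0})}\le Ce^{-T\lambda}$, and
$$
\big(\lambda^q-\Delta-V_0-V_1/(\lambda+\gamma)\big)\hat\varphi=\varphi_T\quad\text{in }B_R .
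$$
Testing in $B_{r_0}$ and letting $\lambda\to\infty$ shows that $\varphi_T=0$ there.

Project onto a spherical harmonic (the even or odd part if $d=1$) and multiply by $r^\nu$. With $r_1=r_0/2$ and $\lambda=\zeta^{2/q}$, we obtain
$$
-\Phi''+(\zeta^2+Q(r,\zeta))\Phi=\varphi_0(r)\quad\text{on }(r_1,R),
$$
where $\varphi_0$ is the corresponding component of $\varphi_T$. The function $Q$ is bounded and holomorphic in a half-plane $\operatorname{Re}\zeta\ge\zeta_0>0$. The equation implies that $\Phi,\Phi'$ are $O(\lambda)$ at $R$ and $O(\lambda e^{-T\lambda})$ at $r_1$.

Let $\mathsf e$ solve the homogeneous equation with $\mathsf e(R)=1$ and $\mathsf e'(R)=-\zeta$. Its Volterra equation gives, in that half-plane,
$$
\mathsf e=e^{\zeta(R-r)}\big(1+O(1/|\zeta|)\big),\qquad|\mathsf e'|\le C|\zeta e^{\zeta(R-r)}| .
$$
By the Paley–Wiener theorem, the term $O(1/|\zeta|)$ equals $\int_0^\infty\mathsf k(r,s)e^{-\zeta s}ds$, where $e^{-\zeta_0s}\mathsf k(r,s)$ is bounded in $L^2(ds)$ uniformly in $r$.

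Since $2/q>1$, Green's formula gives $\int_{r_1}^R\varphi_0\mathsf e\,dr=O(\zeta^C)$ as $\zeta\to+\infty$. Extending $\varphi_0$ by zero, we can write this as
$$
\int_{r_1}^\infty e^{-\zeta s}\Big(\varphi_0(s)+\int_{r_1}^s\mathsf k(r,s-r)\varphi_0(r)\,dr\Big)ds=O(\zeta^Ce^{-\zeta R}).
$$
By Lemma 2, the bracket vanishes on $(r_1,R)$. This is a homogeneous Volterra equation with a square integrable kernel, so $\varphi_0=0$.

The Cauchy data at $r_1$ now yield $|\Phi|\le C\lambda e^{-T\lambda+C\lambda^{q/2}}$ on $(r_1,R)$. By Lemma 2, this component of $\varphi$ vanishes for $t<T$. The harmonic was arbitrary, so the proof is complete. ∎

**Theorem 3.** *Assume (H1). For every $T>0$, every $\xi\in C([0,T];\mathcal Z)$ and every nonempty open $\omega\subset\mathcal O$, the terminal states $y(T)$ of (3), with $u\in L^2((0,T)\times\omega)$, are dense in $\mathcal Z$.*

*Proof.* Let $\mathcal R(\omega)$ be the closure of the set of these states. We first show that
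$$
B_{r_0}\subset\omega,\quad B_R\subset\mathcal O\quad\Longrightarrow\quad\mathcal R(\omega\cup B_R)=\mathcal R(\omega).\tag{19}
$$
Let $y^*$ correspond to a control $u^*$ supported in $\omega\cup B_R$. Take $Y_n,V_0,V_1$ from Theorem 2. Apply Lemma 4 to
$$
f=Ly^*-\mathbf 1_{\mathcal C}(\mathcal N(y^*)+u^*),
$$
obtaining $u$ and $v$. The function $\tilde y_n=y^*+v+Y_n$ solves (3) with the forcing
$$
e_n=\mathcal N(y^*)+u^*+Lv+f+u+({}^cD_t^q-\Delta)Y_n-\mathcal N(\tilde y_n).
$$
On $\mathcal C$, Theorem 2 gives
$$
e_n=L(y^*+v)+\mathcal N(Y_n)-\mathcal N(Y_n+y^*+v)+o(1)\rightharpoonup0 .
$$
Outside $B_R$, we have $e_n-u^*=\mathcal N(y^*)-\mathcal N(y^*+v)$, whose $L^2$ norm is at most $C\varepsilon$.

The control $u_n=\mathbf 1_{B_{r_0}}e_n+\mathbf 1_{\mathcal O\setminus B_R}u^*$ is supported in $\omega$. Compactness in Lemma 1 yields
$$
\limsup_n\|\mathcal S_q*(e_n-u_n)\|_{C([0,T];\mathcal Z)}\le C\varepsilon .
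$$
Let $y_n$ be the solution with control $u_n$. Since $\tilde y_n(T)=y^*(T)+v(T)$, inequality (4) and Gronwall's lemma give $\limsup_n\|y_n(T)-y^*(T)\|\le C\varepsilon$. This proves (19).

As $\mathcal O$ is connected, each of its points is reached from $\omega$ by a finite chain of balls, each centered in the preceding one. Finitely many applications of (19) therefore enlarge $\omega$ to contain any given compact subset of $\mathcal O$, without changing $\mathcal R(\omega)$. Compactly supported controls are dense, and $y(T)$ depends continuously on $u$. Hence $\mathcal R(\omega)=\mathcal R(\mathcal O)$.

Finally, the control $f-\mathcal N(\xi+\mathcal S_q*f)$ produces the solution $\xi+\mathcal S_q*f$. The values $(\mathcal S_q*f)(T)$ include all finite combinations of eigenfunctions. Thus $\mathcal R(\mathcal O)=\mathcal Z$. ∎

To handle the bounded terms and the noise, we act only on a short final interval, a device used in [15].

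**Theorem 4.** *Assume (H1)–(H3). For every nonempty open $\omega\subset\mathcal O$, system (1) is approximately controllable on $[0,T]$ by adapted controls.*

*Proof.* Fix a target $z^*\in L^2(\Omega,\mathfrak F_T;\mathcal Z)$ and $\varepsilon>0$. The noises are continuous, so $\mathbb E[z^*|\mathfrak F_{T'}]\to z^*$ in mean square as $T'\uparrow T$. Choose $T'\in(s_m,T)$ with
$$
(T-T')^{2q-1}<\varepsilon,\qquad\mathbb E\|z^*-\mathbb E[z^*|\mathfrak F_{T'}]\|^2<\varepsilon .
$$
Set $u=0$ before $T'$. On $[T',T]$, with convolutions starting at $T'$, the mild equation reads
$$
z=\xi+\mathcal S_q*(\mathcal N(z)+\mathbf 1_\omega u)+\mathcal E .
$$
The process $\xi$ collects all contributions from times up to $T'$, including those of the memory integral. It is $\mathfrak F_{T'}$-measurable, mean-square continuous, and unaffected by the later control. The term $\mathcal E$ contains the integrals of $\mathcal F$, $\mathcal G$ and $\sigma$ after $T'$. By (H3), (2) and the Itô isometry, $\sup_t\mathbb E\|\mathcal E(t)\|^2\le C\varepsilon$ for every adapted control.

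Interpolation in time and approximation by simple random variables give a finite partition $(\Omega_k)$ in $\mathfrak F_{T'}$, continuous paths $\xi_k$, and vectors $z_k^*$, such that
$$
\sup_t\mathbb E\Big\|\xi(t)-\sum_k\mathbf 1_{\Omega_k}\xi_k(t)\Big\|^2<\varepsilon,\qquad\mathbb E\Big\|z^*-\sum_k\mathbf 1_{\Omega_k}z_k^*\Big\|^2<4\varepsilon .
$$
Theorem 3 on $[T',T]$ provides deterministic controls $u_k$, supported in $\omega$, whose solutions $y_k$ with free term $\xi_k$ satisfy $\|y_k(T)-z_k^*\|^2<\varepsilon$.

The control $u=\sum_k\mathbf 1_{\Omega_k}u_k$ is adapted and square integrable. Apply the estimate (4) to $z$ and $\sum_k\mathbf 1_{\Omega_k}y_k$, take expectations, and use Gronwall's lemma. We obtain $\mathbb E\|z(T)-z^*\|^2\le C\varepsilon$, with $C$ independent of $T'$ and of the controls. ∎

**Remark 1.** Oddness and analyticity are needed only at infinity. Let $f$ be Lipschitz, with $f(y)+f(-y)$ bounded. Suppose that $f$ extends holomorphically, with linear growth, to the part of a sector outside some disc. For large $y_1$, the odd extension $g_0$ of $f(y+y_1)-f(y_1)$, $y>0$, satisfies (H1). The difference $f-g_0$ is bounded and Lipschitz, and can be included in $\mathcal F$. The same applies to the memory nonlinearity. By Puiseux's theorem, this covers every semialgebraic Lipschitz function with bounded even part.

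## 5. Example

Let $\mathcal O=(0,\pi)$, let $\omega$ be any nonempty open subinterval, and take scalar noises. For $c\in\mathbb R$ and $\sigma\in L^2(0,\pi)$, consider
$$
\begin{aligned}
{}^cD_t^qy={}&y_{xx}+c\,y\sin\log(1+y^2)+\int_{-\infty}^te^{4(e-t)}y(e,x)\,de+\mathbf 1_\omega u\\
&+\tanh\Big(\int_{-\infty}^te^{6(e-t)}y(e,x)\,de\Big)\frac{d\mathcal W}{dt}+\sigma(x)\frac{d\mathcal B^H}{dt}
\end{aligned}
$$
on the intervals $(2i,2i+1]$, $0\le i\le m$, with Dirichlet conditions. On $(2i-1,2i]$, impose
$$
y(t,x)=\int_{-\infty}^te^{4(e-t)}y(e,x)\,de .
$$

Choose $h(\theta)=e^{2\theta}$, so that $\varpi=1/2$. The impulse maps have Lipschitz constant at most $1$, and (H2) and (H3) hold. The functions $g_0(y)=c\,y\sin\log(1+y^2)$ and $g_1(y)=y$ satisfy (H1) in $|\arg y|<\pi/4$.

By Theorem 4, the system is approximately controllable for every $c$. It retains the unbounded drift delay of the example in [1], and its reaction term has no asymptotic slope when $c\ne0$.

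## 6. Conclusions

We have proved approximate controllability, by one localized adapted control, for fractional diffusion of order $q\in(1/2,1)$ with mixed noise, infinite delay and non-instantaneous impulses. Uniform boundedness has been removed from the reaction and the exponential memory when they are odd and holomorphic with linear growth in a sector, up to bounded Lipschitz terms. The dimension, the control region and the Lipschitz constants of these nonlinearities are arbitrary.

The result does not cover all Lipschitz nonlinearities, and we have not shown that oddness or analyticity is necessary. Boundedness of the noise coefficients also remains an assumption. Linear multiplicative noise can obstruct null controllability even for $q=1$ [16]. Unbounded even parts and slightly superlinear growth are natural directions for further work.
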